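\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Approximation schemes for any number of non-passing reclaimers:\\ bounded speed ratio, or one pad and one depot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider makespan minimization for reclaimers that share a rail and cannot pass each other. The number of reclaimers is part of the input, and travel times are included. We give a polynomial time approximation scheme for two variants. In the first, there is one pad, all reclaimers are parked at one end of it, and reclaim times are arbitrary. In the second, there are two pads, parking positions are arbitrary, and the ratio of travel speed to reclaim speed is bounded. Speeds are treated as upper limits; on one pad, every stockpile can also be reclaimed at exactly its nominal speed. Both variants are strongly NP-hard. As a consequence, we obtain an approximation scheme for quay crane scheduling with non-crossing constraints, no travel times and any number $m$ of cranes, for which the best earlier ratio known to us is $2-2/(m+1)$.

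\medskip
\noindent\textbf{Keywords:} reclaimer scheduling, quay crane scheduling, no-passing constraint, approximation scheme
\end{abstract}

\section{Introduction}

The reclaimers that load coal from a stockyard onto ships run on a common rail, as do the cranes on a container quay. A machine that is working blocks the rail, so a balanced division of the work does not guarantee a short schedule. Angelelli, Kalinowski, Kapoor and Savelsbergh~\cite{AKKS} introduced a model of this situation in which two reclaimers serve two pads, travel takes time, and a stockpile is reclaimed by moving along it. They proved NP-hardness and gave a 2-approximation. They also showed that giving each reclaimer a contiguous part of each pad can lose a factor arbitrarily close to $4/3$.

This raises a basic question about machines on a rail. Can the interleaved schedules that beat contiguous ones be found efficiently, however many machines there are? For an arbitrary number of machines and unsplittable jobs, the best guarantees known to us are equal to 2 or tend to 2, even when travel times are ignored.

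We give a polynomial time approximation scheme (PTAS), with the number of reclaimers part of the input, in each of the following cases.
\begin{itemize}
\item There is one pad, all reclaimers start and finish at the same end of it, and reclaim times are arbitrary (Theorem~\ref{thm:depot}). This yields a PTAS for the basic quay crane scheduling problem (Corollary~\ref{cor:quay}).
\item There are one or two pads, every reclaimer has its own given parking position, and the ratio of travel speed to reclaim speed is bounded by a constant (Theorem~\ref{thm:ratio}).
\end{itemize}
In neither case is there a fully polynomial scheme (FPTAS), unless $\mathrm{P}=\mathrm{NP}$. Unlike~\cite{AKKS}, we let a reclaimer slow down or stop in the middle of a stockpile, although it may not leave the stockpile or reverse. This makes no difference on one pad, but our result for two pads depends on it.

Both schemes rest on the same structural fact. There is a near-optimal schedule in which almost every point of the rail is passed at only a bounded number of distinct times, because the reclaimers travel in convoys. The bound is independent of the numbers of reclaimers and stockpiles, so a dynamic program can build a good schedule from left to right.

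Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:problem} defines the model. Section~\ref{sec:dp} contains the dynamic program. Sections~\ref{sec:depot} and~\ref{sec:ratio} treat the two cases, and Section~\ref{sec:final} lists open questions.

\section{Literature Review}\label{sec:lit}

Kalinowski, Kapoor and Savelsbergh~\cite{KKS} study a variant of the model of~\cite{AKKS} with a single pad. They prove NP-completeness and give constant factor approximations, as well as a pseudo-polynomial algorithm for a given reclaim sequence.

Wang, Lu and Sitters~\cite{WLS} consider a closely related model with more than two reclaimers. They obtain an FPTAS when several reclaimers may work on one stockpile at the same time. When this is not allowed, they obtain ratio 2 in general and $3/2$ for two reclaimers.

Quay crane scheduling is surveyed in~\cite{BM}. For the basic version, without travel times, Lim, Rodrigues and Xu~\cite{LRX} give a 2-approximation and show that some optimal schedule moves all cranes in one direction. The delay tables of Section~\ref{sec:depot} adapt this observation to travel from and to a depot. Zhang et al.~\cite{ZZCCC} improve the ratio to $2-2/(m+1)$ for $m$ cranes. Adamson et al.~\cite{AFPS} give an $m$-approximation for $m$ robots on a path, in a model where robots must occupy distinct vertices.

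Two general ideas that we use are well known. One is to choose, by averaging, a range of job sizes that carries little work, as in Sevastianov and Woeginger~\cite{SW}. The other is to bound the crossings of a separator and then apply dynamic programming, as in Arora~\cite{Arora}. The difficulty here is that a delay can be passed from each machine to the next, so small rounding errors may add up over an unbounded number of machines.

\section{Problem Description}\label{sec:problem}

We measure distance by the time needed to travel it, and we assume the following.
\begin{itemize}
\item Reclaimers $R_1,\ldots,R_m$ move on the rail $[0,L]$ with speed at most 1. They may be at the same point, but they cannot pass each other.
\item Reclaimer $R_i$ starts and finishes at its \emph{home} $h_i$, where $h_1\leqslant\cdots\leqslant h_m$.
\item Stockpile $j\in\{1,\ldots,n\}$ occupies a nonempty open interval $(l_j,r_j)$ on one of at most two pads. Stockpiles on the same pad are disjoint. We identify a stockpile with its interval.
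\item Stockpile $j$ has reclaim time $p_j=\rho_j(r_j-l_j)$ with $\rho_j\geqslant1$. The \emph{speed ratio} of the instance is $\rho=\max_j\rho_j$.
\end{itemize}
All data are rational, and there are no precedence constraints. We call $w_j=p_j-(r_j-l_j)$ the \emph{weight} of stockpile $j$. The two-reclaimer instances of~\cite{AKKS} have $h_1=0$, $h_2=L$ and $\rho_j=s$ for all $j$.

\subsection{Representation of a feasible schedule}

The movements are described by continuous piecewise linear functions $H_1\leqslant\cdots\leqslant H_m$ from $[0,\infty)$ to $[0,L]$, with slopes in $[-1,1]$ and $H_i(0)=h_i$. The makespan is at most $C$ if $H_i(t)=h_i$ for all $i$ and all $t\geqslant C$.

A \emph{visit} of $R_i$ to an open interval $X$ is a maximal time interval on which $H_i(t)\in X$. A visit is a \emph{pass} over $X$ if it begins at one endpoint of $X$ and ends at the other. In a \emph{schedule}, each stockpile $j$ is reclaimed during one pass over $(l_j,r_j)$, on which the reclaimer moves weakly monotonically with speed at most $1/\rho_j$. The passes that one reclaimer uses for different stockpiles are disjoint. Passes are open time intervals, so a reclaimer is strictly inside the stockpile that it is reclaiming. The optimal makespan is denoted by $C^*$.

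A \emph{partial schedule} may leave some stockpiles unreclaimed. A pass is \emph{idle} if its reclaimer reclaims nothing during it.

\begin{lem}\label{lem:exact}
If there is one pad, any schedule can be converted in polynomial time, without increasing the makespan, into one that reclaims every stockpile $j$ at constant speed $1/\rho_j$.
\end{lem}
\begin{proof}
Suppose $R_i$ reclaims $j$ from left to right during $(t_1,t_2)$; the other direction is symmetric. Let $G$ stay at $l_j$ until time $t_2-p_j$ and then rise with slope $1/\rho_j$. Then $G\leqslant H_i$ on $[t_1,t_2]$. On this interval, replace $H_k$ by $\min\{H_k,G\}$ for all $k\leqslant i$. This preserves the order. It affects a reclaimer only while it is inside $(l_j,r_j)$, where there is no other stockpile. We do this for every $j$. All pieces lie on polynomially many lines, so the result has polynomial size.
\end{proof}

We will use the following operation repeatedly. To \emph{straighten} an open interval $X$, replace each pass over $X$ by a motion at constant speed with the same start and end times, and replace every other visit by waiting at the endpoint where it begins and ends.

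\begin{lem}\label{lem:straight}
Suppose that $X=(a,b)$ contains no home, and that every reclaimed stockpile meeting $X$ contains $X$. Then straightening $X$ preserves the feasibility of a partial schedule.
\end{lem}
\begin{proof}
Inside $X$, reclaiming takes place only on passes, and averaging the speed respects the speed limits. It remains to check the order of $R_i$ and $R_k$, $i<k$, when both are visiting $X$. If the visit of $R_k$ begins at $a$, then that of $R_i$ begins at $a$, and not earlier. If the visit of $R_k$ ends at $a$, then that of $R_i$ ends at $a$, and not later. The same holds at $b$ with $i$ and $k$ exchanged. Hence, after straightening, $R_i$ waits at $a$, or $R_k$ waits at $b$, or both make passes in the same direction, with the leading one entering and leaving no later than the other. In each case the order is preserved.
\end{proof}

\section{Schedules of Bounded Width}\label{sec:dp}

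A schedule has \emph{width} at most $K$ if, for all but finitely many $x$, there are at most $K$ times at which some reclaimer is at $x$. Reclaimers that pass $x$ together are counted once.

\begin{thm}\label{thm:dp}
Fix $K$ and $0<\eps\leqslant1$. For instances that have a schedule of width at most $K$ and makespan at most $(1+\eps)C^*$, a schedule of makespan at most $(1+2\eps)C^*$ can be computed in polynomial time.
\end{thm}
\begin{proof}
Let $d_j$ be the distance from stockpile $j$ to the nearest home, and put $T=\max_j(p_j+d_j)$. Then $T\leqslant C^*\leqslant3nT$. For the upper bound, reclaim the stockpiles one at a time, each by a round trip of the nearest reclaimer, with the others giving way.

The homes and the stockpile endpoints divide the rail into $N\leqslant2n+m+1$ open intervals, which we call \emph{edges}. Consider the assumed schedule. Looking at points close to an endpoint of an edge, we see that the passes over this edge start or finish at that endpoint at no more than $K$ distinct times. Straighten all edges. The passes over an edge now form at most $K^2$ \emph{convoys}, each consisting of consecutively numbered reclaimers with the same motion.

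Convoys start or end at no more than $2NK$ distinct times. Stretch each gap between consecutive such times, beginning at time 0, to the next multiple of $\tau=\eps T/(2NK)$, and straighten again. This adds at most $\eps C^*$ to the makespan. All convoys now start and end at multiples of $\tau$ in $[0,9nT]$. It suffices to find a best schedule of this form.

A \emph{record} for an edge $e=(x,y)$ lists at most $K^2$ convoys, each given by a direction, two such times and a range of indices. For each of the at most two stockpiles containing $e$, it also selects one pass, that is, a convoy and one of its members. We require the following.
\begin{itemize}
\item The listed passes, with waiting in between, define functions $H_1^e\leqslant\cdots\leqslant H_m^e$ into $[x,y]$ with slopes in $[-1,1]$. The function $H_i^e$ starts and finishes at the endpoint nearer to $h_i$.
\item The selected passes are distinct, and each is slow enough for its stockpile.
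\end{itemize}
Records for adjacent edges $e=(x,y)$ and $e'=(y,z)$ are \emph{compatible} if the following hold.
\begin{itemize}
\item For all $i$ and $t$, $H_i^{e'}(t)>y$ implies $H_i^e(t)=y$.
\item For a stockpile containing both edges, the two selected passes have the same reclaimer and direction, and this reclaimer makes no pass over $e$ or $e'$ between them.
\end{itemize}

A schedule of the above form gives a sequence of compatible records. Conversely, given such a sequence, put $H_i=\sum_e(H_i^e-\inf e)$. By the first compatibility condition, at most one term changes at any time, and $H_i^e$ is the projection of $H_i$ to the closure of $e$. The functions $H_i$ are ordered. By the second condition, the passes selected for a stockpile combine into one monotone pass over it. If two of these combined passes of one reclaimer overlapped in time, they would share a pass over an edge, which is excluded. So we obtain a schedule.

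Each edge has $((n+m)K/\eps)^{O(K^2)}$ records. A compatible sequence that minimizes the latest end time is a bottleneck path in a layered graph of polynomial size.
\end{proof}

It remains to show that near-optimal schedules of bounded width exist. In these existence proofs we rescale time and distance so that $C^*=1$.

\section{Reclaimer Scheduling With One Pad and One Depot}\label{sec:depot}

In this section there is one pad, $h_i=0$ for all $i$, and the speed ratio is arbitrary. The stockpiles are numbered from left to right.

\subsection{Delay tables}

A \emph{table} is an array of numbers $\lambda_i(j)\geqslant0$, with rows $i=1,\ldots,m$ and columns $j=0,\ldots,n$, that is nonincreasing in $i$ and nondecreasing in $j$. Row $i$ \emph{serves} stockpile $j$ if $\lambda_i(j)-\lambda_i(j-1)\geqslant w_j$. We use the same terms for arrays with fewer rows and columns.

\begin{lem}\label{lem:table}
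Suppose every stockpile $j$ is served by a row $i$ with $\lambda_i(j)+2r_j\leqslant C$, and every column has at most $K$ distinct entries. Then there is a schedule of makespan at most $C$ and width at most $K^2+1$.
\end{lem}
\begin{proof}
Let $\Lambda_i$ be the continuous function that rises linearly from $\lambda_i(j-1)$ to $\lambda_i(j)$ on $[l_j,r_j]$ and is locally constant elsewhere. Let $G_i$ be the motion that first waits at 0 and then passes each $x>0$ at time $x+\Lambda_i(x)$. Put $H_i(t)=\min\{G_i(t),\,C-t,\,L\}$ for $t\leqslant C$. These functions are ordered.

If row $i$ serves $j$ as assumed, then $G_i$ has speed at most $1/\rho_j$ on stockpile $j$ and reaches $r_j$ by time $C-r_j$. So $H_i=G_i$ until $r_j$ is reached, and $R_i$ can reclaim $j$. Finally, a reclaimer is at $x\in(0,L)$ only at time $C-x$ or $x+\Lambda_i(x)$, and $\Lambda_i(x)$ is determined by the entries of row $i$ in two adjacent columns.
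\end{proof}

Given an assignment of stockpiles to reclaimers, a \emph{chain} is a set of stockpiles along which, from left to right, the reclaimer index never increases. Let $\lambda_i(j)$ be the largest weight of a chain within $\{1,\ldots,j\}$ that uses only $R_i,\ldots,R_m$. This is a table in which row $i$ serves the stockpiles assigned to $R_i$. Hence, for every assignment,
\begin{equation}\label{eq:chain}
C^*\leqslant 2L+\text{the largest weight of a chain}.
\end{equation}

For hardness we use \textsc{3-Partition}~\cite{GJ}. It is strongly NP-hard to decide whether $3m$ positive integers with sum $mB$ can be divided into $m$ groups of sum $B$.

\begin{thm}\label{thm:hard1}
With one pad and all homes at $0$, the problem is strongly NP-hard, and it has no FPTAS unless $\mathrm{P}=\mathrm{NP}$.
\end{thm}
\begin{proof}
Put $E=mB+1$ and $T=(m+1)E+B$. Fill a pad of length $L=1/4$ with $5m$ stockpiles of equal length. From left to right, their weights are $mE,(m-1)E,\ldots,E$, then the $3m$ given integers, and then $E,2E,\ldots,mE$. The total weight is $mT$.

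If the makespan is less than $T+1$, every reclaimer has weight exactly $T$. Reducing modulo $E$ shows that its share of the given integers has sum $B$.

Conversely, given a partition, assign to $R_i$ group $i$, the $i$th of the first $m$ stockpiles, and the $i$th of the last $m$. A maximal chain contains exactly one of the first $m$ stockpiles, say that of $R_i$, and exactly one of the last $m$, say that of $R_k$, where $k\leqslant i$. Its weight is at most
\[(m-i+1)E+(i-k+1)B+kE\leqslant T.\]
So $C^*\leqslant T+1/2$ by~\eqref{eq:chain}. Since $T$ is polynomial in $m$ and $B$, both claims follow.
\end{proof}

\subsection{The approximation scheme}

The main step is to simplify a table without moving any entry far. Neither the error nor the number of distinct entries depends on the number of rows.

\begin{lem}\label{lem:compress}
Let $1/\theta\geqslant4$ be an integer. Let $\lambda$ be a table with rows $1,\ldots,k$, columns $a,\ldots,b$ and entries in $[0,1]$ that serves stockpiles $a+1,\ldots,b$. Then these stockpiles are also served by a table $\lambda'$ with $\lambda\leqslant\lambda'\leqslant\lambda+9\theta$ that has at most $9\theta^{-2/\theta}$ distinct entries in each column.
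\end{lem}
\begin{proof}
The total weight is at most $k$. So for some $\gamma\in\{\theta,\theta^3,\ldots,\theta^{2/\theta-1}\}$, the stockpiles with $\theta^2\gamma<w_j\leqslant\gamma$ have total weight at most $\theta k$. Call them \emph{medium}, and call the heavier and lighter ones \emph{large} and \emph{small}. Stockpiles of weight zero are served by every row and can be ignored.

Put $\delta=\theta\gamma$ and $[z]=\min\{1,\max\{0,z\}\}$. Divide $[0,1]$ into slots $[u\delta,(u+1)\delta]$, and redistribute the content of each slot so that it fills the rows one after another:
\[f_u(j)=\sum_{i=1}^k\left[\frac{\lambda_i(j)}{\delta}-u\right],\qquad
\bar\lambda_i(j)=\delta\sum_{u=0}^{1/\delta-1}\bigl[f_u(j)-i+1\bigr].\]
Then $\bar\lambda$ is a table. Each term of the second sum changes at most twice as $i$ increases, so a column has at most $2/\delta+1$ distinct entries. If $\lambda_i(j)\geqslant(u+1)\delta$ then $f_u(j)\geqslant i$, and if $\lambda_i(j)\leqslant u\delta$ then $f_u(j)\leqslant i-1$. It follows that
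\[|\bar\lambda_i(j)-\lambda_i(j)|\leqslant\delta.\]
In particular, if row $i$ of $\lambda$ serves a large stockpile $j$, then
\[\bar\lambda_i(j)-\bar\lambda_i(j-1)\geqslant w_j-2\delta\geqslant(1-2\theta)w_j.\]

For a small stockpile $j$, choose a row $i$ of $\lambda$ that serves it, and consider the interval $(\lambda_i(j-1),\lambda_i(j-1)+w_j)$. The intervals chosen in one row are disjoint, so at most $k/\delta$ of all these intervals contain a multiple of $\delta$. Any other one lies in a slot $u$, and then $f_u(j)\geqslant f_u(j-1)+w_j/\delta$. For fixed $u$, the resulting intervals $(f_u(j-1),f_u(j-1)+w_j/\delta)$ are disjoint subsets of $[0,k]$. So at most $k/\delta$ of them, over all $u$, contain an integer. Any other one lies in some $[i'-1,i']$, and then row $i'$ of $\bar\lambda$ serves $j$. Hence the small stockpiles not served by $\bar\lambda$ have total weight at most $(2k/\delta)\theta\delta=2\theta k$.

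Call these and the medium stockpiles \emph{leftovers}. Their total weight is at most $3\theta k$, and each has weight at most $\theta$. Going from left to right, give leftovers to row 1 until it has weight at least $3\theta$, then to row 2, and so on. The $k$ rows suffice, and none receives more than $4\theta$. Let $c(j)$ be the row that receives the last leftover with index at most $j$, with $c(j)=1$ if there is none. Define
\[\nu_i(j)=\begin{cases}4\theta&\text{if }i<c(j),\\
\text{the weight given to row $i$ up to index $j$}&\text{if }i=c(j),\\
0&\text{if }i>c(j).\end{cases}\]
This table serves all leftovers and has at most three distinct entries per column.

The table $\lambda'=(\bar\lambda+\delta)/(1-2\theta)+\nu$ therefore serves every stockpile. It has at most $3(2/\delta+1)\leqslant9\theta^{-2/\theta}$ distinct entries per column, and
\[0\leqslant\lambda'-\lambda\leqslant\frac{2\theta+2\delta}{1-2\theta}+4\theta\leqslant9\theta.\qedhere\]
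\end{proof}

\begin{thm}\label{thm:depot}
With one pad and all homes at $0$, there is a PTAS for any number of reclaimers and arbitrary reclaim times.
\end{thm}
\begin{proof}
Let $0<\eps\leqslant1$. By Theorem~\ref{thm:dp}, it is enough to show that there is a schedule of makespan at most $1+3\eps$ whose width is bounded in terms of $\eps$.

Take an optimal schedule, and put $r_0=0$ and $\lambda_i(0)=0$. For $j\geqslant1$, if $R_i$ reaches $r_j$, let $\lambda_i(j)$ be the amount of time in $[0,1]$ during which $H_i<r_j$, minus $2r_j$. Otherwise let $\lambda_i(j)=1$. A reclaimer that reaches $r_j$ spends time at least $2(r_j-r_{j-1})$ in $[r_{j-1},r_j)$, and at least $w_j$ more if it reclaims $j$. As the $H_i$ are ordered, $\lambda$ is a table, and each stockpile is served by the row of its reclaimer. Moreover, $\lambda_i(j)\leqslant1-2r_j$ whenever $R_i$ reaches $r_j$.

Group the stockpiles into \emph{bands} according to the value of $\lfloor2r_j/\eps\rfloor$. Number the nonempty bands $g=0,1,\ldots$ from the left. Since $2r_n\leqslant1$, we have $g\leqslant1/\eps$. Consider band $g$, with stockpiles $a+1,\ldots,b$, and put $d=1-2r_{a+1}$. Call row $i$ \emph{active} if $R_i$ reaches $r_{a+1}$. Restrict $\lambda$ to the active rows and the columns $a,\ldots,b$, and reduce all entries above $d$ to $d$. This leaves column $a$ unchanged, and all stockpiles of the band are still served. Lemma~\ref{lem:compress}, with $9\theta\leqslant\eps^2$, gives a table $\lambda'$ serving the band with
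\[\lambda'_i(a)\geqslant\lambda_i(a),\qquad\lambda'_i(b)\leqslant\min\{\lambda_i(b),d\}+\eps^2.\]

We combine the bands into one array $\mu$, whose column 0 is zero. For $a<j\leqslant b$, put $\mu_i(j)=\lambda'_i(j)+g\eps^2$ in the active rows, and use one large constant in all inactive rows. The active rows are those with the highest indices, and a row that is active in one band is active in all earlier bands. For an active row we therefore have
\[\mu_i(a)\leqslant\lambda_i(a)+g\eps^2\leqslant\lambda'_i(a)+g\eps^2.\]
So $\mu$ is a table, and every stockpile $j$ is served by an active row $i$. For this row,
\[\mu_i(j)+2r_j\leqslant d+(g+1)\eps^2+2r_j\leqslant1+3\eps.\]
Each column has at most $9\theta^{-2/\theta}+1$ distinct entries, so Lemma~\ref{lem:table} gives the required schedule.
\end{proof}

\subsection{Quay cranes}

In the quay crane problem of~\cite{LRX,ZZCCC}, bays $1,\ldots,n$ with processing times $w_j>0$ are processed without preemption by cranes $1,\ldots,m$, and travel takes no time. If bays $j<j'$ are processed at the same time, then the crane of $j$ must have a smaller index than the crane of $j'$. The objective is the makespan.

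\begin{cor}\label{cor:quay}
This quay crane problem has a PTAS when the number of cranes is part of the input.
\end{cor}
\begin{proof}
Fill a pad of length $L=\frac{\eps}{2}\min_jw_j$ with stockpiles of equal length and weights $w_1,\ldots,w_n$, and put all homes at 0. Take an optimal crane schedule, with makespan $Z$. No two bays in a chain of its assignment are processed simultaneously, so~\eqref{eq:chain} gives $C^*\leqslant(1+\eps)Z$. Conversely, a reclaimer schedule gives a feasible crane schedule of no larger makespan, by processing bay $j$ while stockpile $j$ is reclaimed. Now apply Theorem~\ref{thm:depot}.
\end{proof}

\section{Reclaimer Scheduling With a Bounded Speed Ratio}\label{sec:ratio}

We now allow two pads and arbitrary homes. Bounding the speed ratio does not make the problem easy.

\begin{thm}\label{thm:hard2}
With arbitrary homes, the problem is strongly NP-hard and has no FPTAS unless $\mathrm{P}=\mathrm{NP}$, even if there is one pad and $\rho_j=2$ for all $j$.
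\end{thm}
\begin{proof}
Here weight equals length. Given an instance of \textsc{3-Partition}, put $d=B+1$, $A=md+mB$, $T=2A+3d+B$ and $h_i=(i-1)d$. Fill $[md,A]$ with stockpiles whose lengths are the given integers, and add $F_i=(A+(i-1)d,A+id)$ for $i=1,\ldots,m$.

A reclaimer needs at least twice its largest distance from home plus the weight it reclaims. Suppose the makespan is less than $T+1$. Then $F_i$ is not reclaimed by any $R_k$ with $k<i$, and if $R_i$ reclaims $F_i$, it reclaims further weight at most $B<d$. By downward induction, $R_i$ reclaims $F_i$ for every $i$. So the integers are divided into groups of sum $B$.

Conversely, given a partition, let $R_i$ move right without waiting, reclaim group $i$ and $F_i$, and return. Before reaching $F_i$ it loses at most $B<d$ time, so the order is kept. Every $R_i$ reaches $F_i$ at time $A+B$. From then on the reclaimers move in parallel, and they are home at time $T$. Since $T$ is polynomial in $m$ and $B$, both claims follow.
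\end{proof}

To obtain bounded width, we first make the working reclaimers sparse, and then remove the places that they cross too often. Both steps use the regrouping lemma below. All constants hidden in $O(\cdot)$ are absolute. We write $\chi(x)$ for the number of pairs $(i,t)$ with $H_i(t)=x$. This function is piecewise constant, and statements about it are meant for all but finitely many $x$.

\subsection{Regrouping the work in short intervals}

To gain time at one place, we let a pause spread outwards from it at speed 2. Distant reclaimers have finished before the pause reaches them.

\begin{lem}\label{lem:pause}
Let $X$ be an interval and $t^*,\Delta\geqslant0$. Let $\tau_i$ be the unique solution of $\tau=t^*+\frac12\dist(H_i(\tau),X)$. Suppose every $R_i$ stands still during $[\tau_i,\tau_i+\Delta]$ and then continues with delay $\Delta$. Then the order of the reclaimers is preserved. During $[t^*,t^*+\Delta]$, the reclaimers that are in the closure $\overline X$ at time $t^*$ stand still, and all others stay outside $\overline X$.
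\end{lem}
\begin{proof}
The function $g(t,x)=t-t^*-\frac12\dist(x,X)$ increases at rate at least $1/2$ along every trajectory, so $\tau_i$ is well defined. Put $\psi_t(x)=t-\min\{\Delta,\max\{0,g(t,x)\}\}$. Before, during and after its stop, the new position of $R_i$ at time $t$ is a zero of $x\mapsto x-H_i(\psi_t(x))$. This function is strictly increasing, because $\psi_t$ is $\frac12$-Lipschitz, and it is nonincreasing in $i$. So the zeros are ordered.

If $H_i(t^*)\in\overline X$, then $\tau_i=t^*$. Otherwise $\tau_i>t^*$, and $\dist(H_i(t),X)\geqslant2(t-t^*)>0$ for $t^*<t\leqslant\tau_i$. This proves the last claim.
\end{proof}

A stockpile \emph{protrudes} from an open interval $X$ if it contains an endpoint of $X$. At most four stockpiles do so.

\begin{lem}\label{lem:regroup}
Consider a partial schedule of makespan $C\leqslant3/2$ and a finite family $\mathcal X$ of disjoint open intervals. Assume the following.
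\begin{itemize}
\item The members of $\mathcal X$ meeting any interval of length $11$ have total length at most $\sigma$, where $\rho\sigma$ is below a sufficiently small absolute constant.
\item Every unreclaimed stockpile lies in some $X\in\mathcal X$, overlaps at most one stockpile protruding from $X$, and has an idle pass over it.
\end{itemize}
Then there is a schedule of makespan at most $C+O(\rho\sigma)$ with the following properties.
\begin{enumerate}
\item For each $X\in\mathcal X$, the stockpiles contained in $X$ are reclaimed by $O(1)$ reclaimers. All other stockpiles keep their reclaimers.
\item Outside the members of $\mathcal X$, $\chi$ is unchanged. In $X\in\mathcal X$ we have $\chi=O(m_X(v_X+1))$, where $v_X$ is the original number of visits to $X$ and $m_X$ is the number of reclaimers with homes within distance $1$ of $X$.
\end{enumerate}
\end{lem}
\begin{proof}
We show that nearly all work in $X$ can be done at $O(1)$ moments, and we insert pauses at these moments. Steps 1 to 3 are carried out for every $X\in\mathcal X$, with all choices based on the original partial schedule.

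\medskip\noindent\textbf{Step 1: fixed and loose stockpiles.}
Call a stockpile \emph{fixed} if it protrudes from $X$, or if it lies in $X$ and overlaps two protruding stockpiles. Call the other stockpiles in $X$ \emph{loose}. By assumption, all fixed stockpiles are reclaimed.

Suppose a stockpile $j\subseteq X$ overlaps two protruding ones. These are both on the other pad, one at each end of $X$, and $j$ covers the gap between them. The stockpiles in this gap overlap only $j$, and no further stockpile on the pad of $j$ overlaps both protruding ones. Hence there are at most five fixed stockpiles, and every loose stockpile overlaps at most one of them, which we call its \emph{partner}.

\medskip\noindent\textbf{Step 2: choosing the moments.}
For a loose stockpile $j$, take the pass that reclaims it, or an idle pass if it is unreclaimed. Let $R_i$ make this pass. If $j$ has a partner reclaimed by some $R_k$ with $k<i$, let $t_j$ be the end of the pass at which $R_i$ is at $l_j$. Otherwise let $t_j$ be the end at which $R_i$ is at $r_j$. At time $t_j$, reclaimer $R_i$ is reclaiming nothing, and the partner is not being reclaimed at a point of $j$.

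The times at which the partner is reclaimed at a point of $j$ form a nonempty interval. Call $j$ \emph{early} or \emph{late} according to whether $t_j$ is before or after this interval. A stockpile without a partner counts as early. Put two loose stockpiles in the same \emph{class} if they have the same pad, the same partner (or none), and the same fixed stockpiles entirely to their left, and if they are both early or both late. There are $O(1)$ classes.

Consider a class, and let $Z=(z_1,z_2)$ be the smallest interval containing its members. No fixed stockpile other than the partner meets $\overline Z$, since it would lie between two members. Choose the member $j$ with the smallest $t_j$ if the class is early, and with the largest $t_j$ if it is late. Put $t^*=t_j$, and let $R_i$ be the reclaimer that defines $t_j$. The partner overlaps every member and is reclaimed monotonically. So it is not being reclaimed at a point of $Z$ at time $t^*$.

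Say that $R_k$ is \emph{in the way} if $k<i$ and $H_k(t^*)>z_1$, or if $k>i$ and $H_k(t^*)<z_2$. We claim that such a reclaimer can only be reclaiming a loose stockpile of $X$ at time $t^*$. It is in $\overline Z$, so the only other possibility is the partner. If $R_k$ is reclaiming the partner and $k<i$, then $H_k(t^*)\leqslant l_j$ and $H_k(t^*)\notin Z$, so $H_k(t^*)\leqslant z_1$. Likewise, $H_k(t^*)\geqslant z_2$ if $k>i$. This proves the claim.

\medskip\noindent\textbf{Step 3: simplifying the motion.}
Cancel the reclaiming of all loose stockpiles. Mark the times $0$ and $C$, the ends of all visits to $X$, the ends of the passes reclaiming fixed stockpiles, and the time $t^*$ of each class. These are at most $2v_X+O(1)$ times. Between consecutive marked times, each reclaimer is either in $X$ throughout or outside $X$ throughout. Let those in $X$ move at constant speed between their positions at the two marked times.

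This preserves the order, the speed limits and the monotonicity of the passes that reclaim fixed stockpiles. The changes made for other members of $\mathcal X$ do not affect reclaimers in $\overline X$, and they move no reclaimer into or across $X$. So $R_i$ keeps its position at time $t^*$, and no further reclaimer gets in the way.

\medskip\noindent\textbf{Step 4: inserting the pauses.}
Treat the classes of all members of $\mathcal X$ in order of nonincreasing $t^*$. The treatment of a class changes nothing up to its time $t^*$, so the claim in Step 2 remains valid for the classes still to come.

For a class in $X$, apply Lemma~\ref{lem:pause} with $\Delta=(\rho+1)|X|$. During $[t^*,t^*+\Delta]$, let $R_i$ travel to $z_1$, move to $z_2$ while reclaiming the class, and return to its position. Call this motion $G$. In this period, replace $H_k$ by $\min\{H_k,G\}$ for $k<i$ and by $\max\{H_k,G\}$ for $k>i$. Only reclaimers in the way are moved, and they are not reclaiming anything. At the end we have a schedule with the first property.

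To bound the makespan, start with $C_k=C$ for every $k$, and add $\Delta$ to $C_k$ whenever a pause has $\tau_k\leqslant C_k$. This includes all pauses in which $R_k$ is moved, so $R_k$ is at home from time $C_k$ on. As long as $C_k\leqslant2$, the reclaimer stays within distance 1 of $h_k$, and $\tau_k\leqslant C_k$ implies $\dist(h_k,X)\leqslant5$. The pauses of all such $X$ have total length $O(\rho\sigma)\leqslant1/2$. By induction, $C_k\leqslant C+O(\rho\sigma)\leqslant2$ throughout.

Finally, stops do not change $\chi$, and all other changes take place in the members of $\mathcal X$. At most $m_X$ reclaimers enter $X$, and the motion of each of them in $X$ has $O(v_X+1)$ monotone pieces. This gives the second property.
\end{proof}

\subsection{Reducing the number of working reclaimers}

A reclaimer is \emph{working} if it reclaims at least one stockpile. From now on, $1/\theta$ is an integer and $\rho\theta$ is below a sufficiently small absolute constant.

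\begin{lem}\label{lem:few}
There is a schedule of makespan $1+O(\rho\theta)$ in which at most $M$ working reclaimers have their homes in any interval of length $1$, where $M$ depends only on $\theta$.
\end{lem}
\begin{proof}
Round all homes down to multiples of $\theta$. The reclaimers can move between the old and the new homes simultaneously in time $\theta$. So the rounded instance has a schedule of makespan at most $1+2\theta$, and returning to the original instance at the end costs another $2\theta$. Slow this schedule down by the factor $1+4\rho\theta$.

\medskip\noindent\textbf{Step 1: cells.}
The multiples of $\theta$ divide the line into \emph{blocks}. For a given block, consider the values $c=\theta^{2u+1}$ with $u=1,\ldots,\theta^{-2}$. The ranges $(\theta c,c/\theta]$ are disjoint. The stockpiles that meet the block and have a length in one of these ranges have total length at most $6\theta$. Choose $c$ so that its range contributes at most $6\theta^3$, and hence at most $6\theta^2/c$ stockpiles. At most $2\theta^2/c+4$ stockpiles longer than $c/\theta$ meet the block. So $O(\theta^2/c)$ stockpiles longer than $\theta c$ meet it.

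Divide the block into open \emph{cells} of length $c$. A cell is \emph{regular} if every stockpile meeting it either has length at most $\theta c$ or contains its closure. The irregular cells of a block have total length $O(\theta^2)$.

Put $q=1/\theta$ and $Q=4q+6$. A cell is \emph{crowded} if at least $2Q$ reclaimers visit it, and \emph{busy} if there are at least $Q$ passes over it. No home is in the interior of a block. So at least $Q$ visitors of a crowded cell come from the same end of the block, and all cells between that end and the crowded cell are busy. It follows that at most two cells of a block are crowded but not busy.

Call a crowded cell \emph{good} if it is regular and busy, and \emph{exceptional} otherwise. The exceptional cells of a block have total length $O(\theta^2)$.

\medskip\noindent\textbf{Step 2: good cells.}
Let $X=(a,a+c)$ be a good cell, and cancel the reclaiming of all stockpiles contained in it. Each protruding stockpile is reclaimed during only one visit to $X$. Hence at least $4q+2$ passes over $X$ are now idle, and by symmetry we may assume that $2q+1$ of them go to the right.

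Put $Y=(a+\theta c,a+c-\theta c)$. Every stockpile that meets $Y$ and is still reclaimed contains $Y$, so we may straighten $Y$ by Lemma~\ref{lem:straight}. Keep one of the $2q+1$ idle passes as a spare. In each of the others, choose one rightward pass over $Y$, and call these $2q$ passes \emph{carriers}.

For a rightward pass $\pi$ over $Y$, let $f_\pi(x)$ be the time at which it is at $x$. Any two of these linear functions are comparable on $Y$. List the passes in nonincreasing order of $f_\pi$, with the lower reclaimer index first in case of a tie. Of two passes that overlap in time, the one with the lower index then comes first. Number the carriers $1,\ldots,2q$ in this order. Give every pass in the list a label $g(\pi)\in\{1,\ldots,q\}$, nondecreasing along the list, so that carriers $2g-1$ and $2g$ have label $g$.

Divide $Y$ into $q$ equal parts by points $y_0<\cdots<y_q$, and define
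\[\nu_g(x)=\rho\min\bigl\{2\theta c,\ \max\{0,x-y_{g-1}\}\bigr\},\qquad
f'_\pi(x)=f_\pi(x)-4\rho\theta(x-y_0)+\nu_{g(\pi)}(x).\]
We use $f'_\pi$ as the new timing of $\pi$. This is feasible for three reasons.
\begin{itemize}
\item Because of the initial slowdown, the slope of $f_\pi$ is at least $1+4\rho\theta$, and at least $\rho_j+4\rho\theta$ if a stockpile $j$ is reclaimed during $\pi$. So the speed limits still hold.
\item The start time is unchanged. The end time does not increase, since $\nu_g\leqslant2\rho\theta c\leqslant4\rho\theta|Y|$. The reclaimer waits at $y_q$ until its old end time, so nothing changes outside $\overline Y$.
\item Since $\nu_1\geqslant\cdots\geqslant\nu_q$, the functions $f'_\pi$ are ordered like the $f_\pi$. During a rightward pass, every other reclaimer in $Y$ is also on a rightward pass. So the order of the reclaimers is preserved.
\end{itemize}

A stockpile in $Y$ with left endpoint in $[y_{g-1},y_g)$ lies in $[y_{g-1},y_{g-1}+2\theta c]$. There, carriers $2g-1$ and $2g$ have speed at most $1/\rho$. They reclaim all such stockpiles, one carrier for each pad.

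The cancelled stockpiles that remain lie within distance $2\theta c$ of an end of $X$. Call $(a,a+3\theta c)$ and $(a+c-3\theta c,a+c)$ the \emph{margins} of $X$. Consider a remaining stockpile $j$, say in the left margin. By regularity, a stockpile that protrudes from this margin and overlaps $j$ must contain $a$, so there is at most one. The spare pass contains an idle pass over $j$.

\medskip\noindent\textbf{Step 3: the remaining work.}
After treating all good cells, apply Lemma~\ref{lem:regroup} to the family of all margins and exceptional cells. Here $\sigma=O(\theta)$, so the makespan becomes $1+O(\rho\theta)$.

The stockpiles contained in a cell are now reclaimed by fewer than $2Q$ reclaimers if the cell is not crowded, by $2q+O(1)$ if it is good, and by $O(1)$ if it is exceptional. Every other stockpile contains a cell boundary, and at most two stockpiles contain a given boundary. All cells have length at least $\theta^{2/\theta^2+1}$, and a reclaimer works only within distance 1 of its home. This gives the bound $M$.
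\end{proof}

\subsection{The approximation scheme}

\begin{thm}\label{thm:ratio}
In the model of Section~\ref{sec:problem}, for every fixed bound on the speed ratio, there is a PTAS for one or two pads and any number of reclaimers with arbitrary homes.
\end{thm}
\begin{proof}
Take the schedule of Lemma~\ref{lem:few}, and temporarily remove the reclaimers that are not working. Each remaining reclaimer travels a distance of at most 2. Hence the integral of $\chi$ over any interval of length 13 is $O(M)$, and the set $U=\{x:\chi(x)>M/\theta\}$ has measure $O(\theta)$ in any such interval.

The set $\overline U$ is a finite union of closed intervals. Enlarge its components slightly to disjoint open intervals whose endpoints satisfy $\chi\leqslant M/\theta$. This family satisfies the assumptions of Lemma~\ref{lem:regroup} with $\sigma=O(\theta)$. A visit to a member $X$ begins at an endpoint of $X$ or at time 0, so $v_X=O(M/\theta)$. Also $m_X=O(M)$. The lemma gives a schedule of makespan $1+O(\rho\theta)$ with $\chi=O(M^2/\theta)$ on the whole rail.

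Now put the removed reclaimers back. For a removed $R_i$, let $i^-<i<i^+$ be the nearest indices that were not removed, and set
\[H_i(t)=\max\bigl\{H_{i^-}(t),\ \min\{h_i,H_{i^+}(t)\}\bigr\},\]
omitting a term if its index does not exist. This respects the order, the speed limit, the homes and the makespan. Whenever $R_i$ is away from home, it is at the same point as $R_{i^-}$ or $R_{i^+}$. So the schedule has width $O(M^2/\theta)$.

Given $\eps$ and the bound on $\rho$, choose $\theta$ so small that the makespan is at most $1+\eps$, and apply Theorem~\ref{thm:dp}.
\end{proof}

\section{Final Remarks}\label{sec:final}

In both variants studied here, the no-passing constraint is no obstacle to near-optimal scheduling in polynomial time, however many reclaimers share the rail. The schemes are not practical: the exponent of the running time is exponential in a polynomial of $1/\eps$, or of $\rho/\eps$ in Theorem~\ref{thm:ratio}. The conjectures of~\cite{AKKS} on two reclaimers are not addressed here. Our results suggest the following questions.
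\begin{enumerate}
\item Is there a PTAS when both the homes and the speed ratio are arbitrary? We do not know this even for one pad. Lemma~\ref{lem:compress} needs all work to be done in one direction, while the pauses in Lemma~\ref{lem:regroup} grow with $\rho$.
\item Does Theorem~\ref{thm:ratio} hold for two pads if every stockpile must be reclaimed at exactly its nominal speed? A delay could then travel arbitrarily far along a sequence of overlapping stockpiles, and Lemma~\ref{lem:pause} no longer applies.
\item Can the exponent of the running time be made independent of $\eps$, and can safety distances between the machines be included?
\end{enumerate}

\end{document}
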